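# Open-loop control eliminates resting drift in bump attractors with weak band-limited heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bump attractor networks store an animal's position and update it by integrating velocity. Synaptic heterogeneity makes the bump drift while the animal rests and pins it when the animal moves slowly. We prove that one fixed, bounded signal added to the velocity input can remove both defects for all time, without sensory feedback or plasticity. The setting is a noise-free neural field on a ring, with a trigonometric polynomial kernel and a stable bump. The heterogeneity is unknown but sufficiently weak. It is confined to a given finite set of nonzero Fourier modes, each of which moves the bump at first order. Position is read relative to the known rotation imposed by the signal. For heterogeneity of strength $\sigma$ and running speeds below a fixed limit, the error is at most $K\sigma(1+\ell)$, where $\ell$ is the distance traveled, however much time has passed. For the standard scalar reduction of the field, we also show that this bound is optimal up to a constant and that no periodic signal achieves it.

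**Keywords:** neural field, path integration, synaptic heterogeneity, ensemble control, small divisors

## 1 Introduction

Many models of spatial navigation represent position by a bump of activity that is moved by velocity inputs (Amari 1977; Zhang 1996; Burak and Fiete 2009). Accurate integration relies on translation symmetry, which synaptic heterogeneity breaks. Poll, Nguyen and Kilpatrick (2015) analyzed the consequences on an annular track. The bump drifts toward a few preferred locations, and sufficiently slow motion is not integrated at all. They corrected these errors with a control signal, delivered through the velocity pathway and computed by comparing the bump's position with a landmark. This raises a basic question: how much of the correction requires sensory information?

Other remedies change the network. Homeostatic or supervised plasticity retunes its synapses (Renart et al. 2003; Vafidis et al. 2022; Secer et al. 2025). Facilitation and derivative feedback slow the drift (Itskov et al. 2011; Lim and Goldman 2014). Bistability stops drift, but replaces the continuum of memories by a discrete set (Koulakov et al. 2002). For perturbed continuous attractors in general, the error bound of Ságodi et al. (2024) grows linearly with time. Memory can also be stored in the phase of an oscillation (Park et al. 2023). However, the frequency of a steadily driven bump depends on the heterogeneity, so its phase drifts against a clock chosen in advance.

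We show that a suitable aperiodic drive makes the rotation rate exactly independent of the heterogeneity. One signal works for every sufficiently weak heterogeneity in a fixed, nondegenerate set of Fourier modes. In the absence of noise, every stored position is then retained indefinitely to within a small error, and there is no velocity threshold. A first-order phase reduction cannot justify a statement about infinite times, so we prove the result for the neural field itself.

The closest mathematical work comes from control theory. Fast forcing suppresses disturbances by averaging (Meerkov 1980). Concatenated quantum controls cancel errors to any finite order, with a residual error bound at fixed control strength (Khodjasteh et al. 2010). Recursive pulse sequences can converge when exact inverse pulses are available (Reichardt and Grover 2005). Ensemble control uses Lie brackets to produce polynomials in unknown parameters and to steer whole families approximately (Li and Khaneja 2009; Beauchard et al. 2010; Agrachev et al. 2016). We borrow that idea, the nested commutators of the Solovay–Kitaev algorithm (Dawson and Nielsen 2006; Bouland and Giurgica-Tiron 2021), and the conjugacy method of Arnold (1961).

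The difficulty here is that the control strength is fixed and the drift cannot be reversed, so every correcting maneuver creates errors of its own. We show that a pattern with error $\delta$ can be corrected using only $\delta^{-o(1)}$ maneuvers. A fixed point argument then makes the correction cancel its own errors as well.

In section 2 we state the model and the results. In section 3 we derive exact equations for the bump and reduce the main theorem to the case of a resting animal. The control signal is constructed in section 4.

## 2 Open-loop control in velocity-integrating networks

We use the model of Poll et al. (2015), without noise or asymmetry:

$$
\partial_tu=-u+\int_{-\pi}^{\pi}\Big[(1+\sigma w_u(x'))\,w_0(x-x')-\tilde v(t)\,w_0'(x-x')\Big]f(u(x',t))\,dx'. \tag{2.1}
$$

The input $\tilde v=v+v_c$ is the sum of the animal's velocity and a control signal. We make three assumptions.

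**(H1)** The kernel $w_0$ is an even trigonometric polynomial. The firing rate $f$ is either increasing and real analytic, or a Heaviside function. We work in the finite-dimensional space $\mathcal V$ spanned by the translates of $w_0$, which (2.1) preserves.

**(H2)** There is a nonconstant bump $U=w_0*f(U)$. Its linearization $\mathcal L$ on $\mathcal V$ has an algebraically simple zero eigenvalue, and all other eigenvalues have negative real part. In the Heaviside case, $U$ meets the threshold transversally.

**(H3)** The heterogeneity is real, $\max|w_u|\le1$, and $\sigma w_u(x)=\sum_{n\in\mathcal N}h_ne^{inx}$. Here $\mathcal N=-\mathcal N\subset\{\pm1,\dots,\pm N\}$ is fixed, and

$$
\gamma_n:=-\frac{\int e^{inx}U'f(U)\,dx}{\int f'(U)\,U'^2\,dx}\ne0\qquad(n\in\mathcal N).
$$

For example, take $w_0=\cos$ and a Heaviside rate with threshold in $(-1,1)$. The wide bump, of half-width $a$, satisfies (H2). Direct integration gives $\gamma_1\neq0$ and

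$$
i\gamma_n=\frac{n\cos(na)-\cot(a)\sin(na)}{n^2-1}\qquad(n\ge2).
$$

Thus all modes up to $N$ are allowed, except at finitely many thresholds.

Near the circle of bumps we write $u=(U+B)(x-\Delta)$, with $B$ in the stable subspace of $\mathcal L$. The control commands a rotation $\Theta(t)=\int_0^tv_c$, and the encoded position is $\Delta-\Theta$. The path integration error is

$$
r(t)=\Delta(0)+\int_0^tv\,dt'-\big(\Delta(t)-\Theta(t)\big).
$$

**Theorem 1.** *Assume (H1)–(H3). Let $V>0$ be sufficiently small, or arbitrary if $w_0=\cos$. There are constants $\sigma_0,K>0$ and a piecewise constant signal $v_c:[0,\infty)\to\{0,V\}$, depending only on $w_0,f,U,\mathcal N$ and $V$, with the following properties.*

*For every heterogeneity with $\sigma\le\sigma_0$, every initial bump $U(x-\Delta(0))$ and every measurable velocity $|v|\le V$, we have $|B(t)|\le K\sigma$ and*

$$
|r(t_2)-r(t_1)|\le K\sigma\Big(1+\int_{t_1}^{t_2}|v|\,dt\Big)\qquad(0\le t_1\le t_2<\infty). \tag{2.2}
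$$

*If $v\equiv0$, then also $|\partial\Delta(t)/\partial\Delta(0)-1|\le K\sigma$ for all $t$. The times at which $\Theta\in2\pi\mathbb Z$ have bounded gaps.*

At those times the bump itself sits at the encoded position. At rest, the error never exceeds $K\sigma$ and distinct memories never merge. A constant velocity, however small, is integrated with long-term relative error at most $K\sigma$.

Poll et al. (2015) reduced (2.1) at first order to

$$
\dot\Delta=F(\Delta)+v+v_c, \tag{2.3}
$$

where $F$ is a trigonometric polynomial with zero mean and degree at most $N$. For this equation we put $\sigma=\max|F|$, and we can identify the limits of open-loop control.

**Theorem 2.** *For equation (2.3):*

*(a) For every $V>0$, one signal $v_c\in\{0,V\}$ gives (2.2) with $K=K_N/V$, for all $\sigma\le V/K_N$ and all locally integrable $v$. The constant $K_N$ depends only on $N$.*

*(b) For any signal $|v_c|\le V$ fixed in advance and any $\ell\ge0$, some path of length at most $\ell$ produces an error of at least $\sigma(1+\ell)/(3(V+\sigma))$ when $F=\sigma\cos\Delta$.*

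*(c) Let $v_c$ be bounded and periodic, $v\equiv0$ and $F=\sigma\sin\Delta$. Except for a discrete set of $\sigma$, we have $\sup_{t,\Delta(0)}|r(t)|\ge\pi/2$.*

## 3 Exact low-dimensional analysis of bump motion

### 3.1 Equations for position and shape

Substitute $u=(U+B)(x-\Delta)$ into (2.1) and project with the adjoint null vector $f'(U)U'$, whose convolution with $w_0$ is $U'$. For small $B$ this gives the exact system

$$
\dot\Delta=\tilde v+P(\Delta,B,\tilde v,h),\qquad \dot B=Q(\Delta,B,\tilde v,h). \tag{3.1}
$$

We use only the following properties.

**(S1)** $P$ and $Q$ are analytic, and depend on $(\Delta,h)$ only through the products $h_ne^{in\Delta}$. Both vanish when $B=0$ and $h=0$, for every $\tilde v$.

**(S2)** When $\tilde v=0$, we have $P=\sum_n\gamma_nh_ne^{in\Delta}+O(|B|^2+|B||h|)$.

**(S3)** In a suitable inner product, $\operatorname{Re}\langle p,\partial_BQ\,p\rangle\le-c|p|^2$ for some $c>0$. This holds for real $|\tilde v|\le2V$, for $|\operatorname{Im}\Delta|\le4$, and for small complex $B$ and $h$.

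In the Heaviside case, analyticity follows from transversality of the threshold crossings. The vanishing in (S1) says that $U(x-\int\tilde v)$ solves the homogeneous model exactly (Zhang 1996). Property (S3) follows from (H2) by continuity when $V$ is small. When $w_0=\cos$, the variable $B$ is the change in amplitude and $Q$ is independent of $\tilde v$, so any $V$ is allowed. Equation (2.3) is the special case with no variable $B$ and $\gamma_n=1$.

Section 4 proves the following statement, in which the $h_n$ are treated as independent complex parameters.

**Proposition 1.** *There are $\kappa>0$ and a piecewise constant signal $v_c\in\{0,V\}$ with the following properties. Put $\zeta_n=\gamma_nh_n/\kappa$ and $v\equiv0$. The solution $(g_t(\zeta,y),b_t(\zeta,y))$ of (3.1) starting at $(y,0)$ is holomorphic for $\max|\zeta_n|<1$ and $|\operatorname{Im}y|<1$, and there*

$$
|g_t-y-\Theta(t)|\le1,\qquad|b_t|\le1\qquad\text{for all }t\ge0.
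$$

*The times at which $\Theta\in2\pi\mathbb Z$ have bounded gaps.*

### 3.2 From a resting animal to a moving animal

*Proof of Theorem 1.* Both $g_t-y-\Theta$ and $b_t$ vanish at $\zeta=0$. The Schwarz lemma in $\zeta$ and Cauchy's estimate in $y$ therefore give, for real $y$ and uniformly in $t$,

$$
|g_t-y-\Theta|+|g_t'-1|+|b_t|+|b_t'|=O(\sigma). \tag{3.2}
$$

This proves the assertions for $v\equiv0$.

For general $v$, properties (S1) and (S3) give $B(t)=O(\sigma)$. Define $\xi(t)$ by $\Delta(t)=g_t(\xi(t))$, and put $D=B-b_t(\xi)$. By (S1), both $\partial_{\tilde v}P$ and $\partial_{\tilde v}Q$ are $O(\sigma)$ here. Subtracting the equations for $(g_t,b_t)$ from (3.1) yields

$$
g_t'(\xi)\dot\xi=v+O(|D|+\sigma|v|),
$$

$$
\dot D=Q(\Delta,B,\tilde v,h)-Q(\Delta,b_t(\xi),\tilde v,h)+O(\sigma|v|)-b_t'(\xi)\dot\xi .
$$

For small $\sigma$, (S3) and (3.2) imply $\frac{d}{dt}|D|\le-\frac c2|D|+O(\sigma|v|)$. Since $D(t_1)=O(\sigma)$,

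$$
\int_{t_1}^{t_2}|D|\,dt=O\Big(\sigma+\sigma\int_{t_1}^{t_2}|v|\,dt\Big).
$$

Finally, $\dot\xi=v+O(|D|+\sigma|v|)$ and $\Delta-\Theta=\xi+O(\sigma)$. Integrating gives (2.2). ∎

### 3.3 Limits of open-loop control in the scalar equation

*Proof of Theorem 2.* (a) Rescale time so that $V=1$ and apply the preceding argument. With no shape variable, it needs no bound on $v$.

(b) Take $\Delta(0)=0$, and note that $\dot r=-\sigma\cos\Delta$. If $v=0$, then $|\Delta|\le1$ up to time $1/(V+\sigma)$, when $|r|\ge\sigma/(2(V+\sigma))$. If instead $v=-v_c-\sigma$, then $\Delta\equiv0$. At time $\ell/(V+\sigma)$ the path has length at most $\ell$, and $|r|=\sigma\ell/(V+\sigma)$. Now use $\max(1/2,\ell)\ge(1+\ell)/3$.

(c) The quantity $\Delta/2$ is the polar angle of a solution of

$$
\dot p=\frac12\begin{pmatrix}-\sigma&-v_c\\ v_c&\sigma\end{pmatrix}p .
$$

Let $M(\sigma)\in SL_2(\mathbb R)$ be the solution matrix over one period $T$. Its trace is entire in $\sigma$. For $\sigma>\sup|v_c|$ the cone $|p_1|\le p_2$ is invariant, and in it $p_2$ grows at rate at least $(\sigma-\sup|v_c|)/2$. The trace is therefore unbounded, and so is not constant.

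Suppose $\sup|r|<\pi/2$. If $|\operatorname{tr}M|\ge2$ and $M\ne\pm I$, all orbits of the period map but at most one converge to a single point of the ring. Two antipodal memories then merge, which is a contradiction. Hence $M$ is conjugate to a rotation. Boundedness of $r$ forces the period map to have rotation angle $\Theta(T)$, so $(\operatorname{tr}M)^2=4\cos^2(\Theta(T)/2)$. This equation has only isolated solutions $\sigma$. ∎

## 4 Eliminating drift with aperiodic control

Throughout this section $v\equiv0$, and $B$ is measured in units of $\sqrt\kappa$. We use the norm $\max(|y|,|B|)$ and the complex domains

$$
\mathcal D_s=\{\max|\zeta_n|<s,\ |\operatorname{Im}y|<s,\ |B|<s\}.
$$

Let $\Omega=\pi(\sqrt5-1)$. We need two standard facts about this golden rotation. First, $|e^{ik\Omega}-1|^{-1}=O(|k|)$ for $k\neq0$. Second, any $M$ consecutive multiples of $\Omega$ are $O(1/M)$-dense modulo $2\pi$.

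For small $\delta>0$ put

$$
L=\ln(1/\delta),\qquad\eta=L^{-2},\qquad\tau=e^{-\sqrt L},\qquad\mu=\delta^{0.35}.
$$

Thus $\tau$ is eventually smaller than any fixed power of $\eta$ and larger than any fixed positive power of $\delta$.

### 4.1 Control patterns and their refinement

A *pattern* is a finite sequence of pauses ($v_c=0$) and runs ($v_c=V$). Its *shift* is $\int v_c$, from which we subtract multiples of $2\pi$ freely. We identify a pattern with its solution map $G=(G^y,G^B)$.

Call a holomorphic map *admissible* if it has the following properties.

- It is $2\pi$-periodic in $y$, as a map of the ring.
- It is real when $y,B$ are real and $\zeta_{-n}=\bar\zeta_n$.
- It commutes with the symmetries $(\zeta_n,y,B)\mapsto(\zeta_ne^{-ina},y+a,B)$ for real $a$.
- On $\{\zeta=0,B=0\}$ it is exactly translation by its shift.

Patterns are admissible by (S1). All our coordinate changes will be admissible with shift zero, and will change $\zeta$ by a function of $\zeta$ alone.

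Let $G_{t,a}$ denote $G$ with its first pause lengthened by the time $t/\kappa$ and its first run lengthened by the angle $a$. Both parameters may be negative. We call $G$ *$\delta$-accurate on $\mathcal D_s$* if it has shift $\Omega$ and, in suitable coordinates, the following hold on $\mathcal D_s$.

**(G1)** $|G^y-y-\Omega|\le\delta$ and $|G^B|\le|B|/2+\delta$.

**(G2)** $G_{t,a}$ is a pattern for real $|t|,|a|<\mu$. It extends holomorphically to complex $|t|,|a|<\mu$, with $|\partial_tG_{t,a}|\le L$ and $|\partial_aG_{t,a}|\le L$.

**(G3)** The function $X(\zeta,y)=\partial_tG^y_{t,a}|_{t=a=0,\,B=0}$ has $n$th Fourier coefficient $\zeta_n$ for each $n\in\mathcal N$.

**Proposition 2.** *Let $\delta$ be sufficiently small, depending only on $N$, and let $1\le s\le2$. Suppose $G$ is $\delta$-accurate on $\mathcal D_s$. Then some pattern $G^+$, consisting of $G$ followed by finitely many patterns $G_{t,a}$, is $\delta^2$-accurate on $\mathcal D_{s-2/L}$.*

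*The coordinate change and its inverse are defined on $\mathcal D_{s-1/L}$ and move points by at most $\eta$. For real $t,a$ in the new range, a trajectory of $G^+_{t,a}$ starting in $\mathcal D_{s-2/L}$ enters each constituent pattern in $\mathcal D_s$. In the old coordinates, its value of $y$ there is within $\eta$ of its initial value plus the accumulated shift.*

We prove this in subsections 4.2–4.5. There, all asymptotic notation refers to $\delta\to0$, with constants depending only on $N$. We write $\|\cdot\|_b$ for the supremum over $|\operatorname{Im}y|<b$, $|B|<b$ and the *full* parameter polydisc $\max|\zeta_n|<s$.

### 4.2 Estimates for compositions

A *letter* is either a translation $R_a(y)=y+a$ with $a$ real, or the time-$t$ flow $W_t$ of $\dot y=X(\zeta,y)$ with $t$ real and $|t|\le\tau$. A *word* is a finite sequence of letters, and it has an evident inverse word.

The composition of a word has the form $y+a+e(y)$, where the shift $a$ is the sum of its translations. We call $e$ its *defect*. The *excursion* of a word on the strip $b$ is the largest value of $\|e\|_b$ over all strings of consecutive letters in the word or its inverse. All these strings are required to be defined on that strip.

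**Lemma 1.**

*(a) Suppose maps with real shifts $a_k$ have defects satisfying $S=\sum\|e_k\|_b\le\eta$. On the strip $b-2\eta$, the defect of their composition is at most $S$, and it is within $S^2/\eta$ of $\sum_ke_k(\,\cdot+a_1+\dots+a_{k-1})$.*

*(b) Let $g_1,g_2$ be words with zero shift, excursions at most $\eta/4$, and defects $e_1,e_2$ of norm at most $\varepsilon\le\eta/4$, all on the strip $b$. On the strip $b-5\eta$, the commutator $g_2^{-1}\circ g_1^{-1}\circ g_2\circ g_1$ has defect*

$$
[e_1,e_2]+O(\varepsilon^3/\eta^2),\qquad[e_1,e_2]:=e_1e_2'-e_2e_1' .
$$

*Its excursion is at most four times the larger of the two excursions.*

*(c) Let a word with letters $g_1,\dots,g_M$ have excursion at most $\eta$ on the strip $b$. Replace each $g_k$ by a map of $(y,B)$ within $\varepsilon$ of $(g_k(y),0)$ in $\|\cdot\|_b$, where $2M\varepsilon\le\eta$. Then each nonempty partial composition is within $2M\varepsilon$ of $(g_k\circ\dots\circ g_1(y),0)$ in $\|\cdot\|_{b-4\eta}$.*

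*Proof.* (a) Each intermediate point is within $S$ of the corresponding real translate of the initial point. It therefore lies in the strip $b-\eta$, where $|e_k'|\le\|e_k\|_b/\eta$. Summing over $k$ gives both bounds.

(b) Taylor's formula and Cauchy's estimates give

$$
g_2\circ g_1-g_1\circ g_2=[e_1,e_2]+O(\varepsilon^3/\eta^2).
$$

The defect of $g_i^{-1}$ is $-e_i\circ g_i^{-1}$. Hence $(g_1\circ g_2)^{-1}$ has derivative $1+O(\varepsilon/\eta)$ on the strip $b-3\eta$. Applying this map to the two points $g_2(g_1(y))$ and $g_1(g_2(y))$ proves the formula. The excursion bound follows from (a).

(c) Every string of letters is 2-Lipschitz on the strip $b-\eta$. Let $y_k$ be the perturbed orbit. Its error after $k$ steps is the telescoping sum

$$
\sum_{i\le k}\Big[g_k\circ\dots\circ g_{i+1}(y_i)-g_k\circ\dots\circ g_{i+1}\big(g_i(y_{i-1})\big)\Big].
$$

By induction, the earlier $y_i$ lie in the strip $b-2\eta$, so each term is at most $2\varepsilon$. The $B$ component is at most $\varepsilon$ after every step. ∎

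### 4.3 Running the heterogeneity backward

A shortened pause acts like a negative amount of drift. This lets us imitate every letter, including $W_t$ with $t<0$.

**Lemma 2.** *For each letter $g$ there is a concatenation of patterns $G_{t,a}$ with exactly the shift of $g$ that is within $\delta^{0.05-o(1)}$ of $(g(y),0)$ in $\|\cdot\|_{s-10\eta}$. For $g=W_t$ it depends continuously on $t$.*

*Proof.* For $R_a$, choose an integer $k\in[\delta^{-1/2},2\delta^{-1/2}]$ and $a'=O(\delta^{1/2})$ with $k\Omega+a'\equiv a$ modulo $2\pi$. Apply $G_{0,a'}$, followed by $k-1$ copies of $G$. By (G1) and (G2), the result is

$$
\big(y+a+O(L\delta^{1/2}),\ O(\delta)\big).
$$

For $W_t$, put $M=\lceil\delta^{-0.4}\rceil$. Form a block from the pattern for $R_0$, then $G_{t/M,0}$, then the pattern for $R_{-\Omega}$. Cauchy's estimate gives $|\partial_t^2G_{t,0}|\le2L/\mu$ for $|t|\le\mu/2$. Therefore the block equals

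$$
\big(y+(t/M)X(y),\,0\big)+O\Big(L^{O(1)}\big(\delta^{1/2}+M^{-2}/\mu\big)\Big).
$$

This is within $\delta^{0.45-o(1)}$ of $(W_{t/M}(y),0)$. Repeat the block $M$ times. The word $W_{t/M}^M$ has excursion at most $L\tau$, so Lemma 1(c) applies. ∎

Between consecutive patterns $G_{t,a}$ in these constructions, $y$ stays within $O(L\tau)$ of its initial value plus the accumulated shift.

### 4.4 Producing a prescribed dependence on the heterogeneity

For a nonzero multi-index $\alpha=(\alpha_n)_{n\in\mathcal N}$, define its degree $|\alpha|=\sum\alpha_n$ and wavenumber $\omega(\alpha)=\sum n\alpha_n$. Let $\alpha^*_n=\alpha_{-n}$. For $z\in\mathbb C$ put

$$
E_\alpha=(\zeta/s)^\alpha e^{i\omega(\alpha)y},\qquad Z_\alpha(z)=zE_\alpha+\bar zE_{\alpha^*}.
$$

Write $k=\omega(\beta')-\omega(\beta)$. Then $[E_\beta,E_{\beta'}]=ikE_{\beta+\beta'}$. For real $p$ the mixed terms cancel in the following sum, giving

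$$
[Z_\beta(z),Z_{\beta'}(p)]+[Z_\beta(iz),Z_{\beta'}(-ip)]=Z_{\beta+\beta'}(2ikpz). \tag{4.1}
$$

Multi-indices of degree one have *depth* zero. A multi-index $\alpha$ has depth at most $d+1$ if $|\omega(\alpha)|\le N$ and $\alpha=\beta+\beta'$, where $\beta,\beta'$ have depth at most $d$ and different wavenumbers.

**Lemma 3.** *If $\omega(\alpha)=0$, then $\alpha$ has depth at most $(2N+2)(1+\log_2|\alpha|)$.*

*Proof.* Regard $\alpha$ as a multiset of integers with sum zero, and split it into $q\le|\alpha|$ minimal zero-sum blocks. Order a block as $n_1,\dots,n_l$ so that each entry after the first has sign opposite to the preceding partial sum. The partial sums lie in $[-N,N]$ and are distinct by minimality. Hence $l\le2N+1$.

Set one block aside, and divide the others into two groups of at most $q/2$ blocks each. Start from $n_1\ne0$. Add each nonempty group, which has wavenumber zero, and then add $n_2,\dots,n_l$. Each of these at most $2N+2$ additions joins different wavenumbers and stays in $[-N,N]$. Induction on $q$ proves the bound. ∎

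Logarithmic depth makes monomials of high degree inexpensive.

**Lemma 4.** *Let $\omega(\alpha)=0$ and $1\le|\alpha|\le L^3$. For $|z|\le\tau$ there is a word $S_\alpha(z)$ with zero shift and length $\delta^{-o(1)}$. On a strip $s-O(\eta\ln L)$, its excursion is at most $\tau^{1-o(1)}$ and its defect is within $\tau^{1-o(1)}|z|$ of $Z_\alpha(z)$. Only the times of its letters $W_t$ depend on $z$, and they do so continuously.*

*Proof.* Put $J=L^5$. For every multi-index of depth at most $d=O(\ln L)$, we construct a word satisfying

$$
\text{length}\le(J/\tau)^{d+1},\qquad\text{excursion}\le J^{d+1}\tau,\qquad\|\text{defect}-Z_\alpha(z)\|\le J^{d+1}\tau|z| \tag{4.2}
$$

on the strip $s-20(d+1)\eta$. This suffices by Lemma 3, because $J^{d+1}=e^{O(\ln^2L)}=\tau^{-o(1)}$ and $\tau^{-(d+1)}=e^{O(\sqrt L\ln L)}=\delta^{-o(1)}$.

*Depth zero.* Let $\alpha$ be the single mode $n$. Put $m=\lceil L^4\rceil$ and

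$$
a_j=\frac{2\pi j}{m},\qquad t_j=\frac{2\operatorname{Re}(ze^{-ina_j})}{sm}\qquad(0\le j<m).
$$

Concatenate the words $R_{-a_j}\circ W_{t_j}\circ R_{a_j}$. Since $\|X\|_s\le L$, Lemma 1(a) gives excursion $O(L\tau)$ and defect

$$
\sum_jt_jX(\,\cdot+a_j)+O(L^4|z|^2).
$$

By (G3), the sum equals $Z_\alpha(z)$ plus Fourier modes of order at least $m-N$. On the strip $s-\eta$ those modes contribute $O(Le^{-L^2}|z|)$. This proves (4.2).

*Depth $d\ge1$.* Write $\alpha=\beta+\beta'$ as in the definition of depth, with $k=\omega(\beta')-\omega(\beta)\ne0$. Put

$$
M=\lceil1/\tau\rceil,\qquad p=\sqrt{|z|/M},\qquad z'=\frac{z}{2ikMp},
$$

with $z'=0$ when $z=0$. Then $|z'|\le p\le\tau$, and both depend continuously on $z$.

Form the commutator of $S_\beta(z')$ with $S_{\beta'}(p)$, and the commutator of $S_\beta(iz')$ with $S_{\beta'}(-ip)$. Since all wavenumbers lie in $[-N,N]$, these four words have defects $O(p)$. By Lemma 1(b), each commutator has defect within $O(J^d\tau p^2/\eta^2)$ of the corresponding bracket in (4.1). In particular, the commutators and their inverses have defects $O(p^2)$. The two brackets sum to $Z_\alpha(z/M)$.

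Repeat this pair of commutators $M$ times. Lemma 1(a) gives the defect

$$
Z_\alpha(z)+O\big(J^d\tau|z|/\eta^2+|z|^2/\eta\big).
$$

Any string of letters consists of at most two incomplete commutators, together with complete ones of total defect $O(|z|)$. The excursion is therefore at most $8J^d\tau+O(\tau)$. The length grows by a factor of at most $8M$. Since $\eta^{-2}=L^4$, all three bounds in (4.2) follow. ∎

### 4.5 Canceling the accumulated error

*Proof of Proposition 2.*

**Step 1: a family of corrections.** Let $\mathcal I$ be the set of multi-indices in Lemma 4. It has $L^{O(1)}$ elements. Put $\rho=\delta^{0.04}$ and

$$
\mathcal Z=\{z\in\mathbb C^{\mathcal I}:\ z_{\alpha^*}=\bar z_\alpha,\ |z_\alpha|\le\rho\},\qquad p_z(\zeta)=\sum_{\alpha\in\mathcal I}z_\alpha(\zeta/s)^\alpha .
$$

Concatenate the words $S_\alpha(z_\alpha/2)$ over $\alpha\in\mathcal I$. By Lemmas 1(a) and 4, the result has length $\delta^{-o(1)}$, excursion at most $\tau^{1-o(1)}$, and defect within $\tau^{1-o(1)}\rho$ of $p_z$.

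Replace its letters by the patterns of Lemma 2, and call the resulting pattern $\Gamma_z$. By Lemma 1(c), the replacement adds an error of at most $\delta^{0.05-o(1)}$, which is much smaller than $\tau\rho$. Thus, with $b=s-O(\eta\ln L)$,

$$
\big\|\Gamma_z\circ G-(y+\Omega+p_z,\,0)\big\|_b\le\tau^{1/2}\rho . \tag{4.3}
$$

The pattern $\Gamma_z\circ G$ has shift exactly $\Omega$ and depends continuously on $z$.

**Step 2: removing errors that do not accumulate.** Consider an admissible map $A+E$, where

$$
A(y,B)=\big(y+\Omega+\lambda(\zeta),\ q(\zeta,y,B)\big),\qquad q|_{B=0}=0 .
$$

Suppose that $\lambda$, $q$ and $\varepsilon=\|E\|$ are all bounded by $L^{O(1)}\rho$. By (4.3), $\Gamma_z\circ G$ has this form with $\lambda=q=0$.

Let $\bar E$ be the mean of $E^y(y,0)$ over $y$. Solve

$$
\varphi_0(y+\Omega)-\varphi_0(y)=E^y(y,0)-\bar E
$$

by Fourier series, with $\varphi_0$ of mean zero. The small divisor bound gives $\varphi_0=O(\varepsilon/\eta^2)$ on a strip narrower by $\eta$. Define

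$$
H(y,B)=\big(y+\varphi_0(y)-E^y(y,B)+E^y(y,0),\ \ B+E^B(y-\Omega,0)\big),
$$

$$
A_1=A+\big(\bar E,\ E^B(y,B)-E^B(y,0)\big).
$$

Writing $\Psi=H-\mathrm{id}$, direct substitution gives

$$
(A+E)\circ H-H\circ A_1=(E\circ H-E)+(0,\,q\circ H-q)-\big(\Psi\circ A_1-\Psi(y+\Omega,0)\big).
$$

By Cauchy's estimates, each of the three terms is at most $L^{O(1)}\rho\varepsilon$ after reducing $b$ by $O(\eta)$. Since $\Psi=O(\varepsilon/\eta^2)$ is much smaller than $\eta$, the map $H$ is invertible after a similar reduction. Therefore $H^{-1}\circ(A+E)\circ H$ differs from $A_1$ by at most $L^{O(1)}\rho\varepsilon$. These operations preserve admissibility and continuity in $z$.

Perform this step 100 times. We obtain a coordinate change $H_z$, within $L^{O(1)}\rho$ of the identity, such that

$$
H_z^{-1}\circ\Gamma_z\circ G\circ H_z=(y+\Omega+\lambda_z(\zeta),\ q_z)+O(\delta^3). \tag{4.4}
$$

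The Schwarz lemma gives $|q_z|\le|B|/2$. All steps after the first change $\lambda$ by a total of at most $L^{O(1)}\rho^2$. So (4.3) implies

$$
|\lambda_z-p_z|\le\rho\qquad\text{on the whole polydisc }\max|\zeta_n|<s. \tag{4.5}
$$

No part of this polydisc has been lost, because $\zeta$ has so far been only a parameter.

**Step 3: removing the drift.** By admissibility, $\lambda_z(0)=0$ and $\lambda_z$ contains only monomials of wavenumber zero. Let $\lambda_{z,\alpha}$ be its coefficient of $(\zeta/s)^\alpha$. Reality gives $\lambda_{z,\alpha^*}=\overline{\lambda_{z,\alpha}}$. Cauchy's estimate and (4.5) give $|z_\alpha-\lambda_{z,\alpha}|\le\rho$. Hence

$$
z\longmapsto(z_\alpha-\lambda_{z,\alpha})_{\alpha\in\mathcal I}
$$

maps the compact convex set $\mathcal Z$ continuously into itself. By Brouwer's theorem it has a fixed point.

For this $z$, the function $\lambda_z$ has no terms of degree at most $L^3$. It is bounded by 1, so the Schwarz lemma gives

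$$
|\lambda_z|\le\Big(1-\frac1{2L}\Big)^{L^3}\le\delta^3\qquad\text{for }\max|\zeta_n|<s-1/L .
$$

Set $G^+=\Gamma_z\circ G$. By (4.4), it satisfies (G1) with $\delta^2$ in place of $\delta$.

**Step 4: restoring the remaining conditions.** We have $G^+_{t,a}=\Gamma_z\circ G_{t,a}$. The derivative of $\Gamma_z$ is within $L^{O(1)}\rho$ of the projection onto $y$. The derivatives of $H_z^{\pm1}$ are equally close to the identity. In the new coordinates, the derivatives in $t$ and $a$ are therefore bounded by $2L=\ln(1/\delta^2)$, which is (G2).

The new function $X$ differs from the old one by at most $L^{O(1)}\rho$. Take its Fourier coefficients with $n\in\mathcal N$ as the new parameters $\zeta_n$. This change is admissible and within $L^{O(1)}\rho$ of the identity, so it has an inverse on the polydisc of radius $s-\eta$. It restores (G3).

Apart from the reduction by $1/L$ in Step 3, the domain losses total $O(\eta\ln L)=o(1/L)$. All conditions therefore hold on $\mathcal D_{s-2/L}$. Finally, Lemma 1(c) and the observation after Lemma 2 bound the intermediate deviations of $y$ by $\tau^{1-o(1)}<\eta$. Conditions (G1) and (G2) keep $|B|<s$ at each entry. ∎

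### 4.6 The first cycle and the limiting signal

*Proof of Proposition 1.* Fix a small $\delta_0$. Put $t_0=\delta_0^{0.34}$ and $a_j=2\pi j/(2N+1)$. The first cycle $G_0$ pauses for the time $t_0/\kappa$ at each of the commanded angles

$$
a_0,a_1,\dots,a_{2N},a_{2N},\dots,a_1,a_0\pmod{2\pi}.
$$

The pauses are joined by runs with angles in $[2\pi,4\pi)$. The cycle ends with a run through $2\pi+\Omega$.

Let $\kappa\to0$ with $\delta_0$ fixed, and write $F_\zeta(y)=\sum\zeta_ne^{iny}$. For initial data in $\mathcal D_3$, property (S3) bounds the unscaled shape variable by $3\sqrt\kappa\,e^{-ct}+O(\kappa)$. By (S1), each run converges to a translation. By (S2), each pause converges to the time-$t_0$ flow of $F_\zeta$, and the scaled variable $B$ at its end tends to zero.

This convergence is uniform for complex modifications $|t|,|a|<2\delta_0^{0.35}$. Indeed, $t_0+t$ has small argument, so the contraction in (S3) persists along the corresponding complex time ray. The modified run lasts a bounded time. By Cauchy's estimates, the derivatives in $t$ and $a$ converge as well.

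Apart from its shift, the limiting cycle is a symmetric product of flows of the fields $F_\zeta(\cdot+a_j)$. These fields sum to zero. A symmetric product agrees with the flow of the sum through second order (Strang 1968), so the limiting cycle is

$$
\big(y+\Omega+O(t_0^3),\ 0\big),\qquad t_0^3=\delta_0^{1.02}.
$$

Its derivatives in $t$ and $a$ are bounded independently of $\delta_0$, and its function $X$ is $F_\zeta+O(t_0^3)$. Choose $\delta_0$ sufficiently small and then $\kappa$ sufficiently small. After the change of parameters used in Step 4, $G_0$ is $\delta_0$-accurate on $\mathcal D_2$.

Now apply Proposition 2 repeatedly, with

$$
\delta_{j+1}=\delta_j^2,\qquad L_j=2^jL_0,\qquad s_0=2,\qquad s_{j+1}=s_j-2/L_j .
$$

For large $L_0$, every $s_j$ is at least $3/2$. Each $G_j$ is a proper initial segment of $G_{j+1}$, so these patterns define a single signal on $[0,\infty)$. The signal is a sequence of copies of $G_0$, each with a slightly altered first pause and first run. Each copy has bounded duration and advances $\Theta$ by more than $2\pi$. This proves the assertion about gaps.

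The coordinate changes move points by a total of at most $O(\delta_0)+\sum L_j^{-2}$. Hence a point of $\mathcal D_1$ has coordinates in $\mathcal D_{s_j}$ at every level. Any finite time lies within some $G_j$. Apply the last assertion of Proposition 2 at levels $j-1,\dots,0$. It shows that every copy of $G_0$ is entered in $\mathcal D_2$, so the holomorphic solution exists throughout that copy. It also gives

$$
|g_t-y-\Theta(t)|=O\Big(t_0+\sum_jL_j^{-2}\Big),
$$

which is at most 1 for small $\delta_0$. The bound on $b_t$ follows from (S3). ∎

## 5 Discussion

For the networks covered by Theorem 1, heterogeneity need not limit how long a position can be remembered or how slowly an animal can move. The velocity pathway that Poll et al. (2015) used for sensory corrections can remove both limits on its own. The remaining error is bounded in terms of the distance traveled, and in the scalar model no fixed signal can avoid that dependence. In that model, the need for landmarks to correct heterogeneity is therefore set by distance and not by elapsed time.

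The proof uses only (S1)–(S3), so it also applies when the factor $1+\sigma w_u$ multiplies the velocity kernel. It accounts for every order in the heterogeneity, including the effects of changes in bump shape.

The result establishes what is possible in principle, and we do not propose the signal as a biological mechanism. The value of $\sigma_0$ supplied by the proof is extremely small. The signal comes from a fixed point theorem, requires exact timing, and depends on the underlying homogeneous network. We have not treated noise. A uniform asymmetry cannot be corrected by any fixed signal, since a constant term in (2.3) is indistinguishable from velocity. It remains open whether the theorem extends to infinitely many modes, to modes with $\gamma_n=0$, or to the two-dimensional networks used to model grid cells.
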